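# Estimating quantum thermal properties with quadratically less Hamiltonian evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Gilyén estimate $M$ observables to precision $\varepsilon$ from an optimal $O(\log(M)/\varepsilon^2)$ copies of a Gibbs state, using nonadaptive single-copy measurements and Hamiltonian evolution for time $\widetilde O(\beta M/\varepsilon^2)$. We reduce this time to $\widetilde O(\beta\sqrt M/\varepsilon^2)$ with the same sample complexity, and prove that the new time is optimal for such measurements up to logarithmic factors. The number of block-encoding calls remains $\widetilde O(M/\varepsilon^2)$ if the observables can be addressed in superposition. Otherwise calls must be traded against time, and we attain the optimal product of the two. Measuring $1/\varepsilon^2$ samples jointly saves another factor $1/\varepsilon$ in both costs, giving time $\widetilde O(\beta\sqrt M/\varepsilon)$. The main idea is that one noisy energy measurement makes a Gibbs state flat on a known energy window, inside which all observables can be measured at once.

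## 1 Introduction

A quantum thermal simulation pays for preparing Gibbs states and for reading them out. Chen and Gilyén [CG26, Theorem 1] settled the number of preparations: given evolution under the Hamiltonian, $O(\log(M/\delta)/\varepsilon^2)$ samples suffice for $M$ observables, precision $\varepsilon$ and failure probability $\delta$. Their readout applies a separate detailed-balanced channel for each observable on each sample. It therefore uses $\widetilde O(M/\varepsilon^2)$ block-encodings and evolution time $\widetilde O(\beta M/\varepsilon^2)$.

We show that different observables, and different samples, can share the same Hamiltonian evolution. The resulting protocol has three properties.

- **Optimal sample count.** It still uses $O(\log(M/\delta)/\varepsilon^2)$ samples, for arbitrary Hamiltonians and bounded observables.
- **Quadratically less evolution.** The time scales as $\sqrt M$ with single-copy measurements, and as $\sqrt{M/\varepsilon^2}$ with joint measurements.
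- **Optimal single-copy cost.** Among nonadaptive single-copy protocols, its time is optimal in $\beta$, $M$ and $\varepsilon$ simultaneously, up to logarithms.

In place of detailed balance we use the following observation:

> *After an energy measurement with exponentially distributed noise, a Gibbs state is proportional to the identity on a window around the reported energy.*

Every operator supported in this window commutes with the state. We can therefore couple the window to many measuring devices at once, however badly the observables fail to commute with each other.

### 1.1 Prior work

The closest result is [CG26]. Concurrently, Chen, Jiang, Li and Ying [CJLY26] constructed detailed-balanced measurements for the single-trajectory framework of [JLL26]. Their channel also treats one observable in time $\widetilde O(\beta)$.

Shadow tomography [Aar18] asks the same question without access to a Hamiltonian. There, $O(\log(M)\log(M/\delta)/\varepsilon^2)$ copies suffice information-theoretically [JHL26, GPSTW26], and Li [Li26] gives a polynomial-time algorithm using $O(\log^4(M)\log(M/\delta)/\varepsilon^2)$ copies. These bounds exceed the optimal thermal sample count, and they rely on joint measurements. Single-copy measurements alone need about $M/\varepsilon^2$ samples in high dimension [CCHL21].

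A $\sqrt M$ dependence is familiar from gradient estimation [GAW19], which estimates $M$ expectations from $\widetilde O(\sqrt M/\varepsilon)$ uses of a state-preparation unitary and its inverse [HWM+22, vACGN23]. Chen and King [CK25] suggested combining it with catalytic readout of a unique gapped ground state, and Wada and Yoshioka [WY26] give such a protocol. These methods turn an expectation value into a phase, using either coherent preparation or the fact that the state is an isolated eigenvector. A mixed Gibbs sample offers neither.

| Method | Samples | Copies measured jointly | Observable calls | Evolution time |
|---|---|---|---|---|
| [JHL26, GPSTW26] | $L\log M/\varepsilon^2$ | many | no efficient bound given | none |
| [Li26] | $L\log^4M/\varepsilon^2$ | $\log^4M/\varepsilon^2$ | polynomial | none |
| [CG26] | $L/\varepsilon^2$ | $1$ | $M/\varepsilon^2$ plain | $\beta M/\varepsilon^2$ |
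| Theorem 1 | $L/\varepsilon^2$ | $1$ | $M/\varepsilon^2$ indexed, or $M^{3/2}/\varepsilon^2$ plain | $\beta\sqrt M/\varepsilon^2$ |
| Theorem 1 | $L/\varepsilon^2$ | $1/\varepsilon^2$ | $M/\varepsilon$ plain | $\beta M/\varepsilon$ |
| Theorem 1 | $L/\varepsilon^2$ | $1/\varepsilon^2$ | $M/\varepsilon$ indexed, or $M^{3/2}/\varepsilon$ plain | $\beta\sqrt M/\varepsilon$ |

*Table 1. Here $L=\log(M/\delta)$. The last two columns omit logarithmic factors. Plain and indexed calls are defined below.*

Several ingredients are borrowed. Flattening a distribution with an auxiliary variable is the idea of slice sampling [Nea03], and a related device turns a thermal state into a trace in [CLPW23]. Randomizing the phase in phase estimation appears in [LdW22, vACGN23]. Simultaneous pointer measurements go back to Arthurs and Kelly [AK65], and Li [Li26] also couples probes to a whole list in one pulse. The use of random cancellations and central differences comes from gradient estimation [GAW19, vACGN23].

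### 1.2 Problem setup

Let $H$ be an $n$-qubit Hamiltonian, let $\beta>0$, and put $\rho=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$. For Hermitian $A_1,\dots,A_M$ of norm at most $1$, we want every $\mu_i=\operatorname{Tr}[\rho A_i]$ to within $\varepsilon$, with overall failure probability at most $\delta$. The resources are as follows.

- **Samples.** We receive $S$ independent copies of $\rho$.
- **Evolution.** We may apply controlled $e^{isH}$ for real $s$. The total time $t$ is the sum of $|s|$ over all uses. Some upper bound $\Lambda\ge\beta\|H\|$ is known.
- **Observables.** Each $A_i$ has a unitary block-encoding $U_i$. A *plain call* applies controlled $U_i^{\pm1}$ for an index $i$ fixed by the circuit. An *indexed call* applies controlled $\sum_i|i\rangle\langle i|\otimes U_i^{\pm1}$.

In our bounds, $\widetilde O$ hides only powers of $\log(M/(\varepsilon\delta))$. There is no hidden dependence on $n$, $\beta$ or $\|H\|$.

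### 1.3 Main results

The protocol has two parameters: it measures $m$ observables simultaneously, on $k$ samples jointly.

**Theorem 1 (Sharing evolution among observables and samples).** *Let $\varepsilon,\delta\in(0,\frac12)$, and choose integers $1\le m\le M$ and $1\le k\le\varepsilon^{-2}$. There is a nonadaptive protocol, measuring $k$ samples at a time, that estimates every $\mu_i$ within $\varepsilon$ with probability at least $1-\delta$. It uses*

$$
S=O\!\left(\frac{\log(M/\delta)}{\varepsilon^2}\right)\text{ samples},\qquad
t=\widetilde O\!\left(\frac{\beta M}{\sqrt{mk}\,\varepsilon^2}\right)\text{ evolution time},
$$

*and either*

$$
\widetilde O\!\left(\frac{M}{\sqrt k\,\varepsilon^2}\right)\text{ indexed calls}
\qquad\text{or}\qquad
\widetilde O\!\left(\frac{M\sqrt m}{\sqrt k\,\varepsilon^2}\right)\text{ plain calls}.
$$

*The number of other gates is polynomial in $n,M,1/\varepsilon,\log(1/\delta)$ and $\log(2+\Lambda)$.*

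The case $m=k=1$ recovers the bounds of [CG26, Theorem 1]. Taking $m=M$ gives time $\widetilde O(\beta\sqrt M/\varepsilon^2)$ for $k=1$, and $\widetilde O(\beta\sqrt M/\varepsilon)$ for $k=\lfloor\varepsilon^{-2}\rfloor$. Taking $m=1$ and $k=\lfloor\varepsilon^{-2}\rfloor$ improves both costs of [CG26] by a factor $1/\varepsilon$ using only plain calls.

**Proof ideas.** The energy measurement produces the following structure.

**Definition 1 (Flat decomposition).** A *$\kappa$-flat decomposition* of $\rho$ consists of a random label $E$, states $\sigma_E$ averaging to $\rho$, and Hermitian contractions $G_E$, such that:

- (flatness) $\sigma_EG_E=G_E\sigma_E=c_EG_E$ for a scalar $c_E$;
- (unbiasedness) $\mathbb E[G_E\sigma_EG_E]=\kappa\rho$.

For every operator $B$, these conditions give

$$
[G_EBG_E,\sigma_E]=0,\qquad \mathbb E\operatorname{Tr}[\sigma_EG_EBG_E]=\kappa\operatorname{Tr}[\rho B].\tag{1}
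$$

We obtain a constant $\kappa$ in time $\widetilde O(\beta)$. We then attach pointers with positions $x_1,\dots,x_m$ and evolve under $G_E(\sum_ix_iA_i)G_E$. The momentum of pointer $i$ accumulates the time average of $G_EA_iG_E$. Since the state is stationary, the other pointers do not bias this reading.

The positions have random signs, so $\sum_ix_iA_i$ effectively has size $\sqrt m$. Simulating the coupling therefore needs only $\widetilde O(\sqrt m)$ applications of $G_E$, which is its only factor involving $H$.

**Tight time bounds.** A *single-copy protocol* proceeds in rounds. Each round takes one fresh sample and any number of fresh ancillas, runs a circuit, and measures all qubits. The circuit consists of evolutions, calls and arbitrary input-independent unitaries. The protocol is *nonadaptive* if the circuits do not depend on earlier outcomes. Costs are worst-case totals.

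**Theorem 2.** *There is a constant $c>0$ with the following property. For all $M\ge1$, $\varepsilon\in(0,\frac1{10}]$ and $\beta>0$, there is $n=O(\log(M/\varepsilon))$ such that every single-copy protocol that solves all $n$-qubit instances with $\beta\|H\|\le n$, with $\delta=\frac13$ and $S\le cM/\varepsilon^2$, satisfies:*

*(a) $t\ge c\beta\sqrt M/(n\varepsilon)$;*

*(b) $t\ge c\beta\sqrt M/(n\varepsilon^2)$, if it is nonadaptive;*

*(c) $bt\ge c\beta M^2/(n\varepsilon^4)$, if it is nonadaptive and accesses the observables only through $b$ plain calls.*

*Parts (a) and (b) hold even if the observables are completely known.*

For $k=1$, Theorem 1 matches (b) at $m=M$ and matches (c) for every $m$, up to logarithms. In particular, the increase in plain calls is unavoidable for these protocols. The bounds persist until the number of samples is of order $M/\varepsilon^2$, where each observable can have its own samples. Theorem 2 is proved in Appendix A.

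Appendix B shows that every protocol needs $\Omega(M/\varepsilon)$ calls of either kind. Hence the call counts $\widetilde O(M/\varepsilon)$ in Table 1 are also optimal up to logarithms.

## 2 Discussion

Reusing Gibbs samples requires only that the measurement preserve the state on average. A flat decomposition supplies a whole algebra of such operations, so there is no rejection operator to construct.

Simultaneous measurement has a price in memory. It uses $O(m\log(1/\varepsilon))$ pointer qubits, and the observables must be available in groups of $m$, whereas [CG26] can receive them one at a time.

Two questions remain open. For adaptive single-copy protocols, we determine the dependence on $\beta$ and $M$ but leave a factor $1/\varepsilon$ between the bounds. For joint measurements, we do not know whether time $\beta\sqrt M/\varepsilon$ is necessary at the optimal sample count.

## 3 Methods

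In this section we replace $H$ by $\beta H$. Thus $\rho\propto e^{-H}$ and $\|H\|\le\Lambda$, and all evolution times are multiplied by $\beta$ at the end. As usual, we ignore the rounding of gate parameters to logarithmically many bits. We use two standard tools.

*Phase estimation* [CEMM98], boosted by repetition, estimates an eigenphase of a unitary within circular distance $\tau/2$, except with probability $\eta$. It makes $O(\tau^{-1}\log(1/\eta))$ controlled uses of the unitary. On each eigenspace it acts only on its ancillas, in a way that depends only on the eigenphase.

*Block-encoding arithmetic* [GSLW19]. A unitary $(\alpha,\eta)$-encodes $K$ if $\alpha$ times its top-left block is within $\eta$ of $K$. Under products the normalizations multiply, and under linear combinations they add, weighted by the absolute values of the coefficients. For Hermitian $K$, one can $(1,O((1+|\theta|)\eta))$-encode $e^{i\theta K}$ with $O(\alpha|\theta|+\log(1/\eta))$ uses of an $(\alpha,\eta)$-encoding of $K$. A $(1,\eta)$-encoding of a unitary implements it to diamond distance $O(\sqrt\eta)$.

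### 3.1 Flattening a Gibbs sample

**Lemma 1.** *For every $\eta\in(0,\frac12]$, the state $\rho$ has a $\kappa$-flat decomposition with $\kappa\ge1/100$ for which each of the following takes evolution time $O(\log(1/\eta))$:*

1. *turning one copy of $\rho$ into the classical–quantum state $(E,\sigma_E)$, up to trace distance $\eta$;*
2. *applying a $(1,\eta)$-encoding of $G_E$, controlled on $E$.*

*Proof.* Put $\tau=1/(2\Lambda+4)$ and draw $\zeta$ uniformly from $[0,2\pi)$. Run phase estimation on $e^{i(\tau H+\zeta)}$. Subtract $\zeta$ from the result, reduce it to $(-\pi,\pi]$, and divide by $\tau$.

On the eigenspace of energy $h$, the phase $\tau h+\zeta$ is uniform on the circle. The distribution of the circular estimation error is therefore independent of $h$. Conditioning on successful estimation changes the joint state by at most $\eta$ in trace distance. After this conditioning, the result is $h+u$, where $|u|\le\frac12$ and $u$ is independent of $h$.

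Now draw an independent $v\in[-3,3]$ with density proportional to $e^{-v}$, and report $E=h+u+v$. The density $w$ of $u+v$ satisfies

$$
w(q)=c_0e^{-q}\quad\text{for }|q|\le2,\qquad c_0=\frac{\mathbb E e^u}{e^3-e^{-3}}\ge\frac{e^{-1/2}}{e^3-e^{-3}}.\tag{2}
$$

Since $\rho$ commutes with $H$, the outcome density $p(E)$ and the conditional state are given by $p(E)\sigma_E=w(E-H)\rho$.

Let $g_0(q)$ be the probability that phase estimation, on eigenphase $\tau q$, returns a phase of absolute value at most $3\tau/2$. For $|\tau q|\le1$, we have $g_0(q)\ge1-\eta$ when $|q|\le1$, and $g_0(q)\le\eta$ when $|q|>2$. Define

$$
g=g_0\mathbf 1_{[-2,2]},\qquad G_E=g(E-H).
$$

Running phase estimation on $e^{i\tau(E-H)}$, flagging a small result, and undoing the estimation block-encodes $g_0(E-H)$. Because $\tau\|E-H\|\le1$, this operator is within $\eta$ of $G_E$. The value $E$ enters only through phase gates.

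On an eigenspace with $|E-h|\le2$, equation (2) shows that $p(E)\sigma_E$ has eigenvalue

$$
\frac{c_0e^{-(E-h)}e^{-h}}{\operatorname{Tr}e^{-H}}=\frac{c_0e^{-E}}{\operatorname{Tr}e^{-H}}.
$$

This does not depend on $h$, which proves flatness. Integrating over $E$ on each eigenspace gives $\mathbb E\sigma_E=\rho$ and $\mathbb E[G_E\sigma_EG_E]=\kappa\rho$, where

$$
\kappa=\int w(q)g(q)^2\,dq\ge\frac{c_0}{4}(e-e^{-1})>\frac1{100}.\qquad\blacksquare
$$

### 3.2 Measuring many observables at once

Let $1/\Delta\ge2$ be a power of two. A *pointer* has basis states indexed by $\Delta\mathbb Z\cap(-2,2]$, and starts in the unit vector $\varphi(x)\propto\max(0,1-|x|)$. Let $(\mathsf Tf)(x)=f(x+\Delta)$ be the cyclic shift. The momentum

$$
P=\frac{\mathsf T-\mathsf T^\dagger}{2i\Delta}
$$

is diagonal in the Fourier basis and can be measured efficiently. Since $\sum_x\max(0,1-|x|)^2\ge2/(3\Delta)$ and $\varphi$ is real,

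$$
\|\mathsf T^{\pm1}\varphi-\varphi\|\le2\Delta,\qquad\|P\varphi\|\le2,\qquad\langle\varphi|P|\varphi\rangle=0.\tag{3}
$$

**Lemma 2.** *Let $B_1,\dots,B_m$ be Hermitian contractions, each commuting with a state $\sigma$, and let $\theta\ge1$. Attach $m$ pointers, apply*

$$
\sum_x|x\rangle\langle x|\otimes U_x,\qquad U_x=\exp\Big(i\theta\sum_ix_iB_i\Big),
$$

*and measure $z_i=P_i/\theta$ on each pointer. Averaged over outcomes, the system remains in the state $\sigma$. For every $i$ and every real $a$,*

$$
|\mathbb Ez_i-\operatorname{Tr}[\sigma B_i]|\le3\theta\Delta,\qquad
\sqrt{\mathbb E(z_i-a)^2}\le\frac2\theta+\sqrt{\operatorname{Tr}[\sigma(B_i-a)^2]}+3\theta\Delta.
$$

*Proof.* Tracing out the pointers gives a mixture of the states $U_x\sigma U_x^\dagger=\sigma$.

Let $\Omega$ purify $\sigma$ and put $\Phi=\varphi^{\otimes m}$. The state before measurement is $\Psi(x)=\Phi(x)U_x\Omega$. Duhamel's formula gives $\|\partial_i^2U_x\|\le\theta^2$ and

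$$
\partial_iU_x=i\theta U_xB_i(x),\qquad B_i(x)=\int_0^1U_{sx}^\dagger B_iU_{sx}\,ds.
$$

Hence $U_{x\pm\Delta e_i}$ is within $\theta^2\Delta^2/2$ of $U_x(I\pm i\theta\Delta B_i(x))$. Substitute this into the definition of $P_i\Psi$. There is no wrap-around term, since $\varphi$ vanishes outside $(-1,1)$. We obtain

$$
(P_i\Psi)(x)=U_x\big[(P_i\Phi)(x)+\theta\Phi(x)B_i(x)\big]\Omega+r(x),\tag{4}
$$

with $\|r\|\le\theta^2\Delta/2+2\theta\Delta\le3\theta^2\Delta$. The first error term is the Taylor remainder. The second comes from replacing $\frac12(\mathsf T_i+\mathsf T_i^\dagger)\Phi$ by $\Phi$, using (3).

Every $U_{sx}\Omega$ also purifies $\sigma$. Therefore

$$
\langle\Omega|B_i(x)|\Omega\rangle=\operatorname{Tr}[\sigma B_i],\qquad
\|(B_i(x)-a)\Omega\|\le\sqrt{\operatorname{Tr}[\sigma(B_i-a)^2]}.
$$

Taking the inner product of (4) with $\Psi$ and using (3) proves the first bound. Subtracting $\theta a\Psi$ from (4) and taking norms proves the second. $\blacksquare$

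The direct block-encoding of $X_x=\sum_{i=1}^mx_iA_i$ has normalization $m$. The next lemma reduces this to about $\sqrt m$. It controls the error on a fixed vector, which avoids any dependence on the dimension.

**Lemma 3.** *Let $x_1,\dots,x_m\in[-1,1]$ be independent symmetric random variables, and let $\eta\in(0,\frac12]$. There are Hermitian operators $\widetilde X_x$ such that*

$$
\mathbb E_x\|(\widetilde X_x-X_x)v\|^2\le\eta^2\|v\|^2\tag{5}
$$

*for every fixed vector $v$, possibly entangled with other registers. Controlled on $x$, they have an $(\alpha,\eta)$-encoding with $\alpha=O(\sqrt m\log^2(m/\eta))$. Up to powers of $\log(m/\eta)$, it uses either $O(\sqrt m)$ indexed calls or $O(m)$ plain calls. It uses no evolution under $H$.*

*Proof.* Define

$$
W_x(z)=e^{izX_x}\quad\text{(indexed case)},\qquad
W_x(z)=\prod_{i=1}^me^{izx_iA_i}\quad\text{(plain case)}.
$$

In both cases $W_x'(0)=iX_x$, and for complex $z$,

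$$
\mathbb E_x\|W_x(z)v\|^2\le e^{2m(\operatorname{Im}z)^2}\|v\|^2.\tag{6}
$$

For the product, (6) follows by averaging one factor at a time, since $\mathbb Ee^{sx_iA_i}=\mathbb E\cosh(sx_iA_i)\preceq e^{s^2/2}I$ for real $s$. For the exponential, all mixed moments of the $x_i$ are nonnegative. Expanding powers thus gives $\|\mathbb EX_x^l\|\le\mathbb E(\sum_ix_i)^l$, and so $\|\mathbb Ee^{sX_x}\|\le e^{ms^2/2}$. Take $s=-2\operatorname{Im}z$. The same bound holds for $W_x(\bar z)^\dagger$.

The entire function $F_x(z)=(W_x(z)-W_x(\bar z)^\dagger)/(2i)$ is Hermitian for real $z$ and satisfies $F_x'(0)=X_x$. By (6) and Cauchy's estimate on $|z|=m^{-1/2}$, the $l$-th Taylor coefficient of $F_x(z)v$ has root-mean-square norm at most $e\,m^{l/2}\|v\|$. For $|z|\le1/(2\sqrt m)$, the terms of degree above $2p$ therefore sum to at most $e\,4^{-p}\|v\|$ in this norm.

Put $s_0=1/(2p\sqrt m)$ and use the central difference formula

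$$
\widetilde X_x=\sum_{1\le|j|\le p}c_jF_x(js_0),\qquad
c_j=\frac{(-1)^{j-1}}{js_0}\,\frac{\binom{2p}{p+j}}{\binom{2p}{p}}.
$$

This formula returns the exact derivative at zero for polynomials of degree at most $2p$. Its weight is $\alpha=\sum_j|c_j|\le4p^2\sqrt m$. Its root-mean-square error is thus at most $e\alpha4^{-p}\|v\|$, and $p=O(\log(m/\eta))$ gives (5).

Finally, $\widetilde X_x$ is a linear combination of the $4p$ unitaries $W_x(js_0)^{\pm1}$, with total weight $\alpha$. One indexed call block-encodes $X_x/m$, so in the indexed case each unitary costs $O(\sqrt m+\log(m/\eta))$ calls. In the plain case, each of its $m$ factors costs $O(\log(m/\eta))$ calls. $\blacksquare$

### 3.3 Proof of Theorem 1

Add the observable $A_0=I$, which will calibrate $\kappa$, and split the list into $O(M/m)$ groups of size at most $m$. Set $\varepsilon'=\varepsilon/1000$ and $\theta=\sqrt k$, and take the largest admissible $\Delta$ with $3\theta\Delta\le\varepsilon'$. Let $\eta=(\varepsilon\delta/M)^C$ for a sufficiently large constant $C$.

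**The ideal protocol.** Apply Lemma 1 to each sample in a batch of $k$, obtaining independent labels $E_1,\dots,E_k$. Put

$$
\sigma=\bigotimes_{j=1}^k\sigma_{E_j},\qquad
\mathcal G(B)=\frac1k\sum_{j=1}^k(G_{E_j}BG_{E_j})^{(j)},
$$

where the superscript indicates the sample acted on. By (1), every $\mathcal G(B)$ commutes with $\sigma$. For each group in turn, apply Lemma 2 to the operators $B_i=\mathcal G(A_i)$. Given the labels, and averaging over earlier pointer outcomes, every group is measured on the same state $\sigma$.

By (1) and independence of the $k$ samples,

$$
\mathbb E\operatorname{Tr}[\sigma B_i]=\kappa\mu_i,\qquad
\mathbb E\operatorname{Tr}[\sigma(B_i-\kappa\mu_i)^2]\le1/k.
$$

Since $\varepsilon'\le k^{-1/2}$, Lemma 2 and Minkowski's inequality give

$$
|\mathbb Ez_i-\kappa\mu_i|\le\varepsilon',\qquad\operatorname{Var}z_i\le16/k.
$$

By Chebyshev's inequality, the average of $z_i$ over $\lceil64/(k\varepsilon'^2)\rceil$ independent batches is within $2\varepsilon'$ of $\kappa\mu_i$ with probability at least $3/4$. Let $\hat z_i$ be the median of $O(\log(M/\delta))$ such averages. With probability at least $1-\delta/2$, we have $|\hat z_i-\kappa\mu_i|\le2\varepsilon'$ for all $i$, including $i=0$. Output $\hat z_i/\hat z_0$. Then

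$$
\left|\frac{\hat z_i}{\hat z_0}-\mu_i\right|\le\frac{4\varepsilon'}{\kappa-2\varepsilon'}\le\varepsilon.
$$

Because $k\le\varepsilon^{-2}$, the number of batches is $O(\log(M/\delta)/(k\varepsilon^2))$. This proves the sample bound.

**Implementing the coupling.** For one group, replace $U_x=e^{i\theta\mathcal G(X_x)}$ by $\widetilde U_x=e^{i\theta\mathcal G(\widetilde X_x)}$. Let $\Omega$ be any purification of $\sigma$. Duhamel's formula and stationarity of $\sigma$ under $U_{sx}$ give

$$
\|(\widetilde U_x-U_x)\Omega\|
\le\theta\|\mathcal G(\widetilde X_x-X_x)\Omega\|
\le\frac\theta k\sum_j\big\|(\widetilde X_x-X_x)^{(j)}G_{E_j}^{(j)}\Omega\big\|.
$$

The vectors $G_{E_j}^{(j)}\Omega$ do not depend on $x$. Under the distribution $\Phi(x)^2$, the coordinates of $x$ are independent, symmetric and in $[-1,1]$. By (5), the replacement changes the joint state of pointers and system by at most $\theta\eta$.

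To encode $\mathcal G(\widetilde X_x)$, prepare a uniform superposition over $j$ and swap sample $j$, with its label, into a work register. Apply the encodings of $G_{E_j}$, $\widetilde X_x$ and $G_{E_j}$ there, then undo the swap and the preparation. This is an $(\alpha,O(\alpha\eta))$-encoding whose time and call costs do not grow with $k$. Using it $\widetilde O(\sqrt{mk})$ times implements $\widetilde U_x$, controlled on $x$, to diamond distance $O(\sqrt{\theta\alpha\eta})$.

Make these replacements from the last group to the first, so that each error is evaluated on an ideal input. Including the errors of Lemma 1, the total is at most $\delta/2$ for large $C$. The total number of uses of the encoding is

$$
\widetilde O\left(\frac1{k\varepsilon^2}\cdot\frac Mm\cdot\sqrt{mk}\right)
=\widetilde O\left(\frac{M}{\sqrt{mk}\,\varepsilon^2}\right).
$$

Each use takes evolution time $\widetilde O(\beta)$, and either $\widetilde O(\sqrt m)$ indexed calls or $\widetilde O(m)$ plain calls. This gives the claimed costs, apart from the initial energy measurements.

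**Absorbing the energy measurements.** Performed separately, these take time $\widetilde O(\beta/\varepsilon^2)$, which can exceed the claimed bound when $k$ is large. Let $V$ be the unitary that carries out the measurement of Lemma 1 on one sample and writes $E$ into that sample's private ancillas, where its random numbers are stored beforehand. The rest of the circuit uses $E$ only as a control, so $E$ need not be measured.

The rest of the circuit touches the samples and their private ancillas only through operations $\sum_j|j\rangle\langle j|\otimes Q^{(j)}$, where $Q$ is a circuit run in the work register. Omit the initial $V^{\otimes k}$ and replace each $Q$ by $V^\dagger QV$. This conjugates each such operation by $V^{\otimes k}$, and all other gates commute with $V^{\otimes k}$. The final state is therefore multiplied by $(V^\dagger)^{\otimes k}$, which leaves the pointer statistics unchanged. Each use of the encoding gains only $\widetilde O(\beta)$ evolution time. $\blacksquare$

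## Appendix A. Time optimality for single-copy protocols

We approximate the final state of a round by a linear function of the sampled vector. The proof combines this with the hybrid method [BBBV97], random observables as in [CCHL21], and, for part (c), a recording argument in the style of [Zha19].

Let $d=(M/\varepsilon)^{\Theta(1)}$ be a power of two. Put $n=2\log_2d$, $\lambda=2\ln d\le n$ and $T=\lambda t/\beta$. We write $\mathrm{negl}$ for quantities bounded by $\operatorname{poly}(M/\varepsilon)\,d^{-\Omega(1)}$ with universal exponents. A large enough exponent in $d$ makes them smaller than any fixed inverse power of $M/\varepsilon$. The letter $C$ denotes universal constants.

In part (c) we have $b\ge1$, since the protocol must distinguish $A_1=I$ from $A_1=-I$. We may therefore assume $T\le M^2/\varepsilon^4$ throughout, as otherwise all three claims hold. Once (a) is proved, we may likewise assume $b\le M^2/\varepsilon^4$ in (c).

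### A.1 The hard instances

Given unitaries $V_i$ on $\mathbb C^d=\mathbb C^{d/2}\otimes\mathbb C^2$ and signs $\xi\in\{\pm1\}^{M\times d/2}$, define

$$
R_{ix}=V_i(|x\rangle\langle x|\otimes I)V_i^\dagger,\qquad
Z_{ix}=V_i(|x\rangle\langle x|\otimes Z)V_i^\dagger,\qquad
A_i=\sum_x\xi_{ix}Z_{ix},
$$

where $Z$ is the Pauli matrix. Each $A_i$ is a traceless Hermitian unitary and serves as its own block-encoding.

**Lemma 4.** *There are a universal constant $C_0$ and unitaries $V_i$ such that $\|R_{ix}R_{jx'}\|\le d^{-1/4}$ whenever $i\ne j$, and at least half of all $\xi$ satisfy*

$$
\Big\|\sum_ia_iA_i\Big\|\le C_0\|a\|_2\qquad\text{for all }a\in\mathbb R^M.\tag{7}
$$

*Proof.* Take independent Haar-random $V_i$. For $i\ne j$, an entry of $V_i^\dagger V_j$ exceeds $d^{-1/4}/2$ in modulus with probability at most $e^{-\sqrt d/8}$. By a union bound, the first property holds with probability at least $0.9$.

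Fix $\xi$ and unit vectors $v\in\mathbb C^d$ and $a\in\mathbb R^M$. By concentration on the sphere, the variables $\langle v|A_i|v\rangle$ are independent, centered and subgaussian with variance proxy $O(1/d)$. Hence $|\langle v|\sum_ia_iA_i|v\rangle|>u$ has probability at most $2e^{-\Omega(du^2)}$. Take a union bound over $\frac14$-nets of the two spheres, of sizes at most $9^{2d}$ and $9^M\le9^d$. For large $C_0$, it shows that (7) fails with probability at most $0.1$. By Markov's inequality, the second property holds with probability at least $0.8$. $\blacksquare$

Fix these unitaries, and call $\xi$ *good* if (7) holds. For good $\xi$, every state $\omega$ and matrix $B$ satisfy

$$
\sum_i\operatorname{Tr}[\omega A_i]^2\le C_0^2,\qquad
\sum_i\left|\frac{\operatorname{Tr}[A_iB]}d\right|^2\le C_0^2\,\frac{\operatorname{Tr}[B^\dagger B]}d.\tag{8}
$$

The first bound is dual to (7). The second holds because the real Gram matrix $(\operatorname{Tr}[A_iA_j]/d)_{ij}$ has norm at most $C_0^2$.

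In this appendix, $\sigma$ denotes one of the states $\sigma_0=I/d$ or $\sigma_{i,\gamma}=(I+\gamma A_i)/d$ with $|\gamma|\le\frac12$. Its eigenvalues $s_u$ lie in $[\frac1{2d},\frac3{2d}]$. Fix an eigenbasis, and let $\mathcal E(\sigma)$ be the distribution of the unit vector $\psi$ whose coordinates have moduli $\sqrt{s_u}$ and independent uniform phases. Then $\mathbb E\psi\psi^\dagger=\sigma$ and

$$
\mathbb E\langle\psi|B|\psi\rangle\langle\psi|B'|\psi\rangle
=\operatorname{Tr}[\sigma B]\operatorname{Tr}[\sigma B']+\sum_{u\ne v}s_us_vB_{uv}B'_{vu}.\tag{9}
$$

Let $\mathcal D$ be a mixture of these ensembles. Draw $\psi_1,\dots,\psi_d$ independently from $\mathcal D$, and set

$$
H=-\frac\lambda\beta\,\Gamma,\qquad\Gamma=\sum_{\ell=1}^d|\ell\rangle\langle\ell|\otimes\psi_\ell\psi_\ell^\dagger.
$$

The observables are $I\otimes A_i$. Since $e^\lambda=d^2$, the Gibbs state is within trace distance $1/d$ of $\Gamma/d$. For each fixed $i$, Chebyshev's inequality shows that the thermal expectation is within $\varepsilon/4$ of $\mathbb E_{\mathcal D}\langle\psi|A_i|\psi\rangle$, except with probability $\mathrm{negl}$.

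### A.2 Linearizing one round

An *isolated round* receives $|\ell\rangle\otimes\psi$ and uses the Hamiltonian $-(\lambda/\beta)|\ell\rangle\langle\ell|\otimes\psi\psi^\dagger$. Include the label register in the workspace $\mathcal W$. By inserting swaps, we may assume that all evolutions act on the same register. The round then starts in $\psi\otimes w$ for a fixed unit vector $w$, and alternates $\psi$-independent unitaries with *evolution steps*

$$
I+(e^{i\phi_r}-1)\,\psi\psi^\dagger\otimes N_r,
$$

where $N_r$ is a projector on $\mathcal W$. Put $T_*=\sum_r|\phi_r|$. Let $\Psi(\psi)$ be the final state, and let $O_y$ be the projector onto outcome $y$.

For a linear map $Y=\sum_aY^a\otimes|a\rangle$ from $\mathbb C^d$ to $\mathbb C^d\otimes\mathcal W$ and a matrix $B$, write

$$
\langle Y\rangle_B=\sum_a\operatorname{Tr}[BY^a]\,|a\rangle,\qquad
\|Y\|_\sigma^2=\operatorname{Tr}[\sigma Y^\dagger Y].
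$$

The *linearization at $\sigma$* starts from $Y=I\otimes w$. It applies the $\psi$-independent unitaries by left multiplication, and replaces each evolution step by

$$
Y\longmapsto Y+(e^{i\phi_r}-1)\mathcal P_rY,\qquad\mathcal P_rY=I\otimes N_r\langle Y\rangle_\sigma.
$$

The map $\mathcal P_r$ is an orthogonal projection for $\|\cdot\|_\sigma$, so every step preserves this norm.

Applying the true step to $Y\psi$ differs from applying the updated map to $\psi$ by at most $|\phi_r|\,\|\langle Y\rangle_{\psi\psi^\dagger-\sigma}\|$. For $\psi\sim\mathcal E(\sigma')$, equation (9) bounds the root mean square of this error by

$$
|\phi_r|\left(\frac4d\|Y\|_{\sigma_0}^2+\|\langle Y\rangle_{\sigma'-\sigma}\|^2\right)^{1/2}.\tag{10}
$$

Since the true steps are unitary, the final error is at most the sum of these errors.

Let $Y$ now be the final linearization at $\sigma_0$. For $\psi\sim\mathcal E(\sigma)$, define

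$$
p_\sigma(y)=\mathbb E\|O_y\Psi(\psi)\|^2,\qquad
q_\sigma(y)=\mathbb E\|O_yY\psi\|^2,\qquad
e_\sigma^2=\mathbb E\|\Psi(\psi)-Y\psi\|^2.
$$

For nonnegative vectors, write $\mathrm h(p,q)=\|\sqrt p-\sqrt q\|_2$. Let $\operatorname{avg}_i$ denote the average over $1\le i\le M$.

**Lemma 5.** *For good $\xi$, we have $\mathrm h(p_\sigma,q_\sigma)\le e_\sigma$ and $e_{\sigma_0}^2\le4T_*^2/d$, as well as*

$$
\operatorname{avg}_ie_{\sigma_{i,\gamma}}^2\le T_*^2\left(\frac4d+\frac{C_0^2\gamma^2}M\right),\qquad
\operatorname{avg}_i\mathrm h^2(q_{\sigma_{i,\gamma}},q_{\sigma_0})\le\frac{C_0^2\gamma^2}M.\tag{11}
$$

*Moreover, for $\psi\sim\mathcal D$ and the resulting outcome $y$,*

$$
\mathbb E_y\big\|\mathbb E[\psi\psi^\dagger\mid y]\big\|\le(16T_*^2+8)/d.\tag{12}
$$

*Proof.* The first claim is the reverse triangle inequality, applied to each $y$. For the bounds on $e$, sum (10) over the steps. By (8), every intermediate map $Y_r$ satisfies $\sum_i\|\langle Y_r\rangle_{A_i/d}\|^2\le C_0^2$, so Minkowski's inequality gives the stated average.

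Put $F_y=Y^\dagger O_yY\succeq0$. Then $q_\sigma(y)=\operatorname{Tr}[\sigma F_y]$, and $q_{\sigma_0}$ is a probability distribution. Using $(\sqrt a-\sqrt{a'})^2\le(a-a')^2/a'$, we get

$$
\mathrm h^2(q_{\sigma_{i,\gamma}},q_{\sigma_0})\le\gamma^2\sum_{y:F_y\ne0}q_{\sigma_0}(y)\left(\frac{\operatorname{Tr}[A_iF_y]}{\operatorname{Tr}F_y}\right)^2.
$$

The first bound in (8) now completes (11).

The left side of (12) equals $\sum_y\|\mathbb E[\Pr(y\mid\psi)\psi\psi^\dagger]\|$. This is convex in $\mathcal D$, so we may take $\mathcal D=\mathcal E(\sigma)$. Let $v_y$ be a top unit eigenvector of the $y$-th matrix. Let $Y'$ be the final linearization at $\sigma$, and put $F_y'=Y'^\dagger O_yY'$. Since $\|\cdot\|_{\sigma_0}^2\le2\|\cdot\|_\sigma^2$, equation (10) gives $\mathbb E\|\Psi-Y'\psi\|^2\le8T_*^2/d$. The left side of (12) is therefore at most

$$
\frac{16T_*^2}d+2\sum_y\mathbb E\langle\psi|F_y'|\psi\rangle|\langle v_y|\psi\rangle|^2.
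$$

By (9), the $y$-th expectation is at most

$$
\operatorname{Tr}[\sigma F_y']\langle v_y|\sigma|v_y\rangle+\langle v_y|\sigma F_y'\sigma|v_y\rangle\le2\|\sigma\|\operatorname{Tr}[\sigma F_y'].
$$

These terms sum to at most $4/d$. $\blacksquare$

### A.3 The rounds can be isolated

In the *ideal experiment*, every round is isolated, with a fresh uniform label and a fresh $\psi\sim\mathcal D$.

**Lemma 6.** *For good $\xi$, the transcripts of the real and ideal experiments are within total variation distance $\mathrm{negl}$, even for adaptive protocols.*

*Proof.* Replacing the samples by $\Gamma/d$ costs at most $S/d$. Sample $j$ is then $|\ell_j\rangle\otimes\psi_{\ell_j}$ for a uniform label $\ell_j$. Conditioning both experiments on distinct labels costs at most $S^2/d$. Fix such labels. The ideal experiment can now use the same vectors $\psi_{\ell_j}$ as the real one.

Interpolate between the experiments by making the first $j$ rounds ideal and the rest real. By the hybrid argument, changing round $j$ costs at most $\mathbb E\sum_r|\phi_r|\,\|\Gamma'\Psi_r\|$. Here $\Gamma'$ is $\Gamma$ with the term $\ell_j$ removed, $\Psi_r$ is the ideal state before step $r$, and the earlier history is ideal.

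Condition on that history and on $\psi_{\ell_j}$. This fixes $\Psi_r$. The conditional mean of $\|\Gamma'\Psi_r\|^2$ is then at most $\max_{\ell\ne\ell_j}\|\omega_\ell\|$, where $\omega_\ell$ is the conditional mean of $\psi_\ell\psi_\ell^\dagger$.

For a label not yet used, $\|\omega_\ell\|\le2/d$. The likelihood of the history factors over rounds, so for a used label, $\omega_\ell$ is the posterior mean from its own round. By (12), the expected maximum is $O(S(1+T^2)/d)$. Summing over rounds bounds the distance by $O\big(ST\sqrt{S(1+T^2)/d}\big)=\mathrm{negl}$. $\blacksquare$

### A.4 A sharper bound for plain calls

**Lemma 7.** *If an isolated round accesses $\xi$ only through $b_*$ plain calls, then for uniform $\xi$,*

$$
\operatorname{avg}_i\mathbb E_\xi\,e_{\sigma_{i,\gamma}}\le\sqrt{6b_*T_*}/M+\mathrm{negl}.
$$

*Proof.* View the linearization at $\sigma_0$ as a function of $\xi$, with norm $\|Y\|^2=\mathbb E_\xi\|Y(\xi)\|_{\sigma_0}^2$. Expand $Y=\sum_D\xi_D\widehat Y_D$, where $D$ is a set of pairs $(i,x)$ and $\xi_D$ is the product of their signs. Only calls raise the degree, so all functions below have degree at most $b_*$. Define orthogonal projections

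$$
\Pi_iY=\sum_D\xi_D\widehat Y_D\sum_{x:(i,x)\in D}R_{ix}.
$$

On functions of degree at most $b_*$, they have three properties.

1. *Near-commutation.* The projection $\Pi_i$ commutes with left multiplication by any unitary that does not depend on the signs of $A_i$. Also $\|\Pi_i\mathcal P_r\|\le\sqrt{2b_*/d}$, because the inner sum above has rank at most $2b_*$. Hence the commutator of $\Pi_i$ with a linearized evolution step has norm at most $|\phi_r|\,\mathrm{negl}$.

2. *Near-orthogonality.* Lemma 4 gives $\|\Pi_i\Pi_j\|\le b_*^2d^{-1/4}$ for $i\ne j$. Thus $\|\sum_i\Pi_i\|\le1+Mb_*^2d^{-1/4}\le2$.

3. *Control of the overlap with $A_i$.* We have

$$
\big(\mathbb E_\xi\|\langle Y\rangle_{A_i/d}\|^2\big)^{1/2}\le\|\Pi_iY\|+\sqrt{2(b_*+1)/d}\,\|Y\|.
$$

For the third property, the part $\Pi_iY$ is handled by Cauchy–Schwarz. So suppose $\Pi_iY=0$. Then $\widehat Y_DZ_{ix}=0$ whenever $(i,x)\in D$, and

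$$
\operatorname{Tr}[A_iY^a]=\sum_D\ \sum_{x:(i,x)\notin D}\xi_{D\cup\{(i,x)\}}\operatorname{Tr}[\widehat Y_D^aZ_{ix}].
$$

Each monomial occurs at most $b_*+1$ times, and for fixed $i$ the matrices $Z_{ix}/\sqrt2$ are orthonormal. By Parseval, Cauchy–Schwarz and Bessel, the mean square of this expression is at most $2(b_*+1)\sum_D\|\widehat Y^a_D\|_F^2$. Summing over $a$ and dividing by $d^2$ proves the property.

Fix $i$, and measure errors in root mean square over $\xi$ and $\psi\sim\mathcal E(\sigma_{i,\gamma})$. By (10) and property 3, an evolution step on a function $Y$ of norm at most $1$ causes error at most $|\phi_r|(\|\Pi_iY\|+\mathrm{negl})$.

Cut the circuit at its $b_i$ calls to $A_i$, which themselves cause no error. Consider a segment with linearized input $Y$ and total angle $T'$, and split $Y$ into two parts.

- The part $(I-\Pi_i)Y$ keeps a negligible $\Pi_i$ component throughout the segment, by property 1. It causes error $\mathrm{negl}$.
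- The part $\Pi_iY$ causes error at most $T'\|\Pi_iY\|+\mathrm{negl}$. Its error is also at most $3\|\Pi_iY\|$, because both evolutions preserve norms and the map $Y\mapsto Y\psi$ has norm at most $\sqrt{3/2}$.

The segment's error is thus at most $\sqrt{3T'}\,\|\Pi_iY\|+\mathrm{negl}$. In the first segment, $\Pi_iY=0$.

Let $Y_r$ be the linearization before evolution step $r$, and put $w_i=\sum_r|\phi_r|\,\|\Pi_iY_r\|^2$. By property 1, $\|\Pi_iY_r\|$ is constant within a segment, up to $\mathrm{negl}$. Cauchy–Schwarz over the remaining $b_i$ segments gives

$$
\mathbb E_\xi\,e_{\sigma_{i,\gamma}}\le\sqrt{3b_iw_i}+\mathrm{negl}.
$$

Finally, $\sum_ib_i=b_*$, and $\sum_iw_i\le2T_*$ by property 2. Apply Cauchy–Schwarz over $i$. $\blacksquare$

### A.5 Proof of Theorem 2

Fix a good $\xi$, and suppose the means of $A_i$ under $\mathcal D$ and $\mathcal D'$ differ by $3\varepsilon$. Thresholding the protocol's $i$-th estimate at their midpoint identifies each ensemble with probability at least $2/3-\mathrm{negl}$. By Lemma 6, the two ideal transcripts have total variation distance at least $1/4$. We include the labels and any random seed in the transcripts.

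Let $p_j,p_j'$ be the two conditional distributions of round $j$. Put $\mathrm h_j=\mathrm h(p_j,p_j')$ and $\nu=\mathbb E_{\mathcal D}\sum_j\mathrm h_j^2$. We claim that

$$
\nu\ge1/200.\tag{13}
$$

This is a form of Hellinger subadditivity (compare [Jay09]), and we include a proof. Under $\mathcal D$, let $Z_j=\sqrt{p_j'/p_j}-1$, evaluated at the observed result. Its conditional mean is $-\mathrm h_j^2/2$ and its conditional second moment is at most $\mathrm h_j^2$. Therefore

$$
\mathbb E\sum_jZ_j^2\le\nu,\qquad
\mathbb E\Big|\sum_jZ_j\Big|\le\sqrt\nu+\frac\nu2,\qquad
\Pr\big[\min_jZ_j<-\tfrac12\big]\le4\nu.
$$

The total variation distance equals $\mathbb E\big(1-\prod_j(1+Z_j)^2\big)_+$. Using $1-u\le-\ln u$, and $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$, it is at most $2\sqrt\nu+7\nu$. Since it is at least $1/4$, (13) follows.

Write $T_j$ and $b_j$ for the total angle and the number of calls in round $j$.

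**Part (a).** Take $\mathcal D=\mathcal E(\sigma_0)$ and $\mathcal D'=\mathcal E(\sigma_{i,3\varepsilon})$. For every history, Lemma 5 and the triangle inequality give

$$
\operatorname{avg}_i\mathrm h_j^2\le C\varepsilon^2(1+T_j^2)/M+\mathrm{negl}.
$$

The experiment under $\mathcal D$ does not depend on $i$, and $\sum_jT_j^2\le T^2$. Averaging (13) over $i$ gives

$$
\frac1{200}\le\frac{C\varepsilon^2(S+T^2)}M+\mathrm{negl}.
$$

For $S\le cM/\varepsilon^2$ with $c$ small, this forces $T=\Omega(\sqrt M/\varepsilon)$.

**Parts (b) and (c).** Take $\mathcal D$ and $\mathcal D'$ to be the two mixtures

$$
\frac{1\pm3\varepsilon}2\,\mathcal E(\sigma_{i,1/2})+\frac{1\mp3\varepsilon}2\,\mathcal E(\sigma_{i,-1/2}).
$$

Their means of $A_i$ are $\pm3\varepsilon/2$. For a fixed round and label, let $p^\pm,q^\pm,e^\pm$ be the quantities of Lemma 5 for $\sigma_{i,\pm1/2}$. The two mixed outcome distributions have difference $3\varepsilon(p^+-p^-)$ and sum $p^++p^-$. Since

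$$
(\sqrt a-\sqrt{a'})^2\le\frac{(a-a')^2}{a+a'}\le2(\sqrt a-\sqrt{a'})^2,
$$

their squared distance in $\mathrm h$ is at most $18\varepsilon^2\mathrm h^2(p^+,p^-)$. The triangle inequality, together with $\mathrm h^2(p^+,p^-)\le2$, gives

$$
\mathrm h^2(p^+,p^-)\le2\min\{1,(e^++e^-)^2\}+2\mathrm h^2(q^+,q^-)\le2(e^++e^-)+2\mathrm h^2(q^+,q^-).
$$

For a nonadaptive protocol the circuits do not depend on outcomes, so we can average these bounds over $i$ separately in each round. By (11) and (13),

$$
\frac1{200}\le C\varepsilon^2\left(\frac SM+\frac T{\sqrt M}\right)+\mathrm{negl}.
$$

Hence $T=\Omega(\sqrt M/\varepsilon^2)$. Up to this point $\xi$ was fixed, so the protocol may know the observables completely.

For (c), average also over good $\xi$, and bound $e^\pm$ by Lemma 7. Restricting to good $\xi$ at most doubles that bound. Since $\sum_j\sqrt{b_jT_j}\le\sqrt{bT}$,

$$
\frac1{200}\le C\varepsilon^2\,\frac{S+\sqrt{bT}}M+\mathrm{negl}.
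$$

Hence $bT=\Omega(M^2/\varepsilon^4)$. Substituting $t=\beta T/\lambda\ge\beta T/n$ proves all three parts. $\blacksquare$

## Appendix B. The number of observable calls

**Proposition 1.** *For $\varepsilon\le1/10$ and $\delta\le1/3$, every protocol needs $\Omega(M/\varepsilon)$ calls, even if they are indexed and it has unlimited samples, evolution time and quantum memory.*

*Proof.* We use the adversary method [Amb02]. Let $H=0$ and $\gamma=\arcsin(3\varepsilon)$. For $z\in\{0,1\}^M$, take $A_i=\sin(\gamma z_i)I$, block-encoded by a one-qubit rotation through the angle $\pi/2-\gamma z_i$. A successful protocol recovers $z$.

Let $\Psi_z$ be its purified state, and consider $\sum_{z,i}|\langle\Psi_z|\Psi_{z\oplus e_i}\rangle|$. This sum starts at $M2^M$ and must end at or below $\frac{2\sqrt2}3M2^M$. Only calls change it. If $J_i$ projects onto index $i$, one call changes the $(z,i)$ term by at most $\gamma\|J_i\Psi_z\|\,\|J_i\Psi_{z\oplus e_i}\|$. By Cauchy–Schwarz, it changes the whole sum by at most $\gamma2^M$. The number of calls is therefore $\Omega(M/\gamma)=\Omega(M/\varepsilon)$. $\blacksquare$
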